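\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_A}
\newcommand{\Cone}{\operatorname{Cone}}
\newcommand{\Ker}{\operatorname{Ker}}

\begin{document}

\begin{center}
\Large{\bf Exact Direct Sampling from Conditional Distributions
by a Single Maximum Likelihood Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small
{\bf Abstract.}
We give an exact sampler for the conditional distribution of an arbitrary
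log-affine model whose expected running time is polynomial in the
\emph{logarithm} of the total number of counts. If the configuration matrix
has $d$ rows and columns of $1$-norm at most $\Delta$, the cost is
$(2\Delta)^{O(d)}$ times a polynomial in the length of the input. For zero-one
matrices this is optimal, up to the constant in the exponent, under the
randomized exponential time hypothesis. No Gr\"obner basis, Markov basis or
connection matrix is needed, and we make no normality or genericity
assumption. One computation of the MLE (maximum likelihood estimator) reduces
the problem to a table with few counts. On that table we run Mano's direct
sampling algorithm, computing its transition probabilities exactly by linear
algebra. We also obtain deterministic algorithms for the $A$-hypergeometric
polynomial and the UMVUE (uniformly minimum variance unbiased estimator).
\normalsize

\section{Introduction}\label{sect:intr}

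Let $[m]=\{1,\ldots,m\}$ index the cells of a table. Fix a configuration
matrix $A=(a_{ij})\in\Z^{d\times m}$, with columns $a_1,\ldots,a_m$, whose row
span contains $(1,\ldots,1)$, and fix weights $x\in\R_{>0}^m$. In the
associated \emph{log-affine model}, cell $j$ has probability proportional to
$x_jt^{a_j}$, where $t\in\R^d_{>0}$ is unknown. Given the sufficient statistics
$b$, the vector of counts has the distribution
\begin{equation}\label{cond}
  \mathbf{P}(U=u\mid AU=b)=\frac{1}{Z_A(b;x)}\frac{x^u}{u!},
  \qquad Z_A(b;x):=\sum_{v\in\F(b)}\frac{x^v}{v!},
\end{equation}
on the \emph{fiber} $\F(b):=\{u\in\N^m:Au=b\}$, where $\N=\{0,1,\ldots\}$.
The normalization constant $Z_A(b;x)$ is the \emph{$A$-hypergeometric
polynomial}; it is zero if the fiber is empty. We write $\deg$ for the linear
form with $\deg a_j=1$ for all $j$, and $|u|=u_1+\cdots+u_m$. Every table in
the fiber has $n:=\deg b$ counts.

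Exact conditional tests and their power calculations require samples from
\eqref{cond}. Markov chains built on a Markov basis \cite{DS98} reach this
distribution only in the limit, and sequential importance sampling
\cite{CDS06} gives weighted samples. Mano \cite{Man17} showed that one can
sample directly, by removing one count at a time from $b$. When the remaining
sufficient statistics are $\beta$, cell $j$ is chosen with probability
\begin{equation}\label{kernel}
  \frac{\tilde\mu_j(\beta;x)}{\deg\beta},\qquad
  \tilde\mu_j(\beta;x):=x_j\frac{Z_A(\beta-a_j;x)}{Z_A(\beta;x)}.
\end{equation}
Here $\tilde\mu$ is the UMVUE of the expected counts \cite{Man25}, an
estimator that Haberman \cite{Hab74} already regarded as too expensive to use.

There have been three ways to handle \eqref{kernel}. The first is to tabulate
$Z_A$ at all the states below $b$, whose number can grow like $n^{d-1}$. The
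second is the holonomic method of Mano and Takayama \cite{MT21}. It takes
$O(\max\{m,V\}Vn)$ arithmetic operations, where $V$ is the normalized volume
of $A$, once connection matrices and an initial vector are available. For
general $A$ these are obtained through Gr\"obner bases, and the initial vector
requires inverses of the matrices. Ohara and Takayama \cite[Theorem~2]{OT15}
proved invertibility when $A$ is normal, a suitable basis exists, and $x$
avoids a null set. The third way, proposed in \cite{Man25}, is to substitute
the MLE for the UMVUE. It needs no preparation but is not exact.

\begin{example}\label{exam:conic}
Let $A=\left(\begin{smallmatrix}1&1&1\\0&1&2\end{smallmatrix}\right)$,
$x=(1,1,1)$ and $b=(n,1)^\top$. The fiber is the single table $(n-1,1,0)$.
Since $b$ is interior to the cone spanned by the columns, all three components
of the MLE are positive. Thus the substituted chain can choose the third cell
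and leave $\N A$, however large $n$ is. (In particular, Proposition~2.5 of
\cite{Man25} needs an additional hypothesis.) Cells with small expected counts
obey arithmetic constraints that the MLE does not see.
\end{example}

All three methods make at least $n$ steps, although the input and the output
need only $O(\log n)$ digits per entry. We show that exactness and freedom from
Gr\"obner bases can be had together, at a cost polynomial in $\log n$.

The input is $A$, $b$ and a rational $x$, written in binary with $\ell$ bits in
total. Passing to coordinates in a basis of the lattice $\Z A$ takes polynomial
time and changes no fiber. Except when we quote bounds on the entries of $A$,
we therefore assume $\Z A=\Z^d$. The cost depends on the model through the
following number.

\begin{definition}\label{defi:window}
Let $\Cone(A)=A\R^m_{\ge0}$ and $S=\Cone(A)\cap\Z^d$. Let $S_k$ and $S_{\le k}$
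be the sets of elements of $S$ of degree $k$ and of degree at most $k$. By the
theorems of Ehrhart and Stanley \cite{BR15},
\begin{equation}\label{ehr}
  \sum_{k\ge0}|S_k|\tau^k=\frac{h_0+h_1\tau+\cdots+h_s\tau^s}{(1-\tau)^d},
  \qquad h_i\in\N,\quad h_s\ne0,\quad s<d,
\end{equation}
and $V:=h_0+\cdots+h_s$ is the normalized volume of the convex hull of the
columns. The \emph{window size} of $A$ is
\[
  W:=V\binom{d+s+1}{d}.
\]
\end{definition}

The volume $V$ is the generic holonomic rank of the $A$-hypergeometric system,
and $W\le4^dV$. If the original matrix has $d$ rows and columns of $1$-norm at
most $\Delta$, then $W\le(44\Delta)^d$. We prove the following for every $A$,
$b$ and rational $x>0$. Costs are in bit operations, and the exponents are
absolute constants.
\begin{itemize}
\item[(1)] A table with exactly the distribution \eqref{cond} can be drawn
from fair coin tosses in expected time $(W\ell)^{O(1)}$
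(Theorem~\ref{theo:main}). This is the main result.
\item[(2)] $Z_A(b;x)$ and the UMVUE can be computed deterministically, either
exactly in time $(W\ell n)^{O(1)}$ (Theorem~\ref{theo:exact}) or with relative
error $\epsilon$ in time $(W\ell/\epsilon)^{O(1)}$ (Theorem~\ref{theo:approx}).
\end{itemize}
For zero-one matrices, (1) takes time $2^{O(d\log d)}\ell^{O(1)}$. Under the
randomized exponential time hypothesis, even finding one point of the fiber
needs an exponent of order $d\log d$ (Proposition~\ref{prop:lower}). In this
sense exact sampling is no harder than integer programming.

Bounds of this shape are known for optimization over a fiber, by Eisenbrand
and Weismantel \cite{EW20}. Dadush et al.\ \cite{DDHSW26} recently counted the
points of a fiber with essentially optimal dependence on $d$; that count does
not involve the factorials in \eqref{cond}. For two-way tables, the permanent
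algorithm \cite{JSV04} samples approximately from \eqref{cond} in time
polynomial in $n$, and the preprint \cite{OAI26} gives a polynomial-time exact
sampler for the uniform distribution. Takayama et al.\ \cite{TKT18}
approximated $Z_A$ by means of the MLE as $b$ tends to infinity along an
interior ray. We need an approximation that is uniform in $b$ and $x$, so that
expected counts of all magnitudes may occur in one table.

Several of our tools are borrowed. Working with $S$ in place of $\N A$ is the
idea behind the better behaved hypergeometric system of Borisov and Horja
\cite{BH13}. Lemma~\ref{lemm:step} is a finite counterpart of Saito's
isomorphism theorem \cite{Sai01}, and its Koszul argument is standard in Dwork
cohomology \cite{AS89}. Recurrences on a fixed window of coefficients are used
to compute zeta functions \cite{Har15,CHK19}. In particular, Harvey's
deformation recurrence \cite{Har15} extracts coefficients of powers of dense,
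possibly singular, polynomials, and is the closest precedent for
Theorem~\ref{theo:exact}. Rounding along circuits comes from \cite{CGST86}, and
shrinking $b$ by means of a continuous relaxation is used in \cite{EW20}. Our
lattice Gaussian is a variant of Klein's \cite{Kle00}, which was made exact by
rejection in \cite{BLPRS13}. A rarely executed exhaustive step is used for
perfect sampling in \cite{GLMP24}.

Section~\ref{sect:algo} constructs the algorithm and proves (1) and (2).
Section~\ref{sect:exam} evaluates the cost for standard models and gives the
lower bound. Section~\ref{sect:disc} discusses what remains open. A lemma on
computing the MLE is proved in the Appendix.

\section{Algorithm}\label{sect:algo}

We assume $n\ge1$. The following algorithm will be our subroutine.

\begin{algorithm}[\cite{Man17}]\label{algo:mano}~
\begin{itemize}
\item[] Input: $A$, $x>0$ and $b\in\N A$.
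\item[] Output: A table with the distribution \eqref{cond}.
\item[] Step 1: Put $\beta=b$ and $u=0$.
\item[] Step 2: While $\beta\ne0$, choose $j$ with probability \eqref{kernel},
subtract $a_j$ from $\beta$, and add one to $u_j$.
\item[] Step 3: Return $u$.
\end{itemize}
\end{algorithm}

Each of the $n!/u!$ paths that produce $u$ has probability
$x^u/(n!\,Z_A(b;x))$, so the output is correct. We first implement Step~2, and
then reduce the number of times it is executed.

\subsection{Regular weights}

Let $R=\Q[S]$ be the semigroup ring, with basis $t^\gamma$, $\gamma\in S$. Its
subspaces $R_k$ and $R_{\le k}$ correspond to $S_k$ and $S_{\le k}$. For a
weight vector $y$, of arbitrary signs, put
\[
  F_i=\sum_{j\in[m]}a_{ij}y_jt^{a_j}\in R_1,\qquad i\in[d].
\]

\begin{definition}
The vector $y$ is \emph{regular} if $\sum_iF_iR_s=R_{s+1}$.
\end{definition}

Equivalently, a certain matrix $\mathcal{M}(y)$, with $|S_{s+1}|$ rows and
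entries linear in $y$, has full row rank. The next lemma holds with $\Q$
replaced by any extension field.

\begin{lemma}\label{lemm:CM}
The vector $y$ is regular if and only if $R/(F_1,\ldots,F_d)$ is finite
dimensional. In that case $F_1,\ldots,F_d$ is a regular sequence, and
\begin{equation}\label{surj}
  R_k=\sum_{i\in[d]}F_iR_{k-1}\qquad\text{for all }k>s.
\end{equation}
\end{lemma}

\begin{proof}
If $y$ is regular, each $t^{a_j}$ is nilpotent in the quotient. Every element
of $S$ has a positive multiple in $\N A$ and $S$ is finitely generated, so the
quotient is finite dimensional.

Conversely, suppose that the quotient is finite dimensional. The ring $R$ has
Krull dimension $d$, so the $F_i$ form a homogeneous system of parameters.
Hochster's theorem \cite{Hoc72} states that a normal affine semigroup ring over
a field is Cohen--Macaulay. Hence the $F_i$ form a regular sequence, and the
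Hilbert series of the quotient is the numerator of \eqref{ehr}. This gives
\eqref{surj}.
\end{proof}

\begin{lemma}\label{lemm:prep}
We have $|S_{\le s+1}|\le W$. The numbers $V$ and $s$, the set $S_{\le s+1}$
and a regular vector $y^*\in\Z^m$ can be computed in time $(W\ell)^{O(1)}$.
\end{lemma}

\begin{proof}
(triangulation) Order the columns so that the first $d$ are independent. Given
heights $\eta_1,\ldots,\eta_k$ with $k\ge d$, consider the pointed polyhedron
of linear forms $\psi$ satisfying $\psi(a_j)\le\eta_j$ for $j\le k$. The set of
indices with equality at a vertex is called a \emph{piece}. The equality set of
any point of the polyhedron is contained in a piece. The pieces are the maximal
members of a regular subdivision of the convex hull of $a_1,\ldots,a_k$
\cite[Chapter~8]{Stu96}. If they all have $d$ elements, they form a
triangulation, and there are at most $V$ of them.

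Start with $\eta_1=\cdots=\eta_d=0$. Suppose that all pieces at stage $k$ have
$d$ elements. Let $\eta_{k+1}$ be the least nonnegative integer different from
$\psi(a_{k+1})$ for every vertex $\psi$; then $\eta_{k+1}\le V$. A new piece
lies in $\sigma\cup\{k+1\}$ for some old piece $\sigma$, and our choice of
height prevents equality. So it has $d$ elements and can be found by testing at
most $(d+1)V$ candidates. At stage $m$ we have a triangulation of the whole
convex hull, and $V=\sum_\sigma|\det A_\sigma|$.

(window) Every element of $S$ has the form $p+A_\sigma q$, where $\sigma$ is a
piece, $q\in\N^d$, and $p$ is one of the $|\det A_\sigma|$ lattice points of
$A_\sigma[0,1)^d$. The latter can be listed using the Hermite normal form. Thus
$S_{\le k}$ is obtained from at most $V\binom{d+k}{d}$ candidates. The numbers
$|S_0|,\ldots,|S_k|$ determine $h_0,\ldots,h_k$, and $s$ is the first $k$ with
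$h_0+\cdots+h_k=V$.

(regular vector) Let $\mathbb{K}$ be the algebraically closed field of complex
Puiseux series in $\tau$. We claim that $y_j=\tau^{\eta_j}$ is regular over
$\mathbb{K}$. If not, Lemma~\ref{lemm:CM} and the Nullstellensatz give a
homomorphism $\chi:\mathbb{K}[S]\to\mathbb{K}$ that kills every $F_i$ but not
every $t^{a_j}$. The set $\Gamma=\{j:\chi(t^{a_j})\ne0\}$ indexes the columns
on a face of $\Cone(A)$. For $j\in\Gamma$, the order of $\chi(t^{a_j})$ in
$\tau$ equals $-\psi(a_j)$ for some linear form $\psi$. Taking the terms of
lowest order in
\[
  \sum_{j\in\Gamma}\tau^{\eta_j}\chi(t^{a_j})\,a_j=0,
\]
we see that the columns minimizing $\eta_j-\psi(a_j)$ over $\Gamma$ are
dependent. Add a multiple of $\deg$ to $\psi$ to make this minimum zero. Then
subtract a large multiple of a form that vanishes on the face and is positive
on the other columns. Now $\psi(a_j)\le\eta_j$ for all $j$, so the dependent
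columns lie in one piece, a contradiction.

Consequently some maximal minor of
$\mathcal{M}(\tau^{\eta_1},\ldots,\tau^{\eta_m})$ is a nonzero polynomial of
degree at most $WV$. One of the values $\tau=1,\ldots,WV+1$ gives a regular
vector, which we recognize by computing a rank.
\end{proof}

\subsection{Exact computation of the UMVUE}

In this subsection write $Z(\gamma)=Z_A(\gamma;y)$ for $\gamma\in\Z^d$. Since
$y_jZ(\gamma-a_j)=\sum_{u\in\F(\gamma)}u_jy^u/u!$, we have
\begin{equation}\label{euler}
  \sum_{j\in[m]}a_{ij}y_jZ(\gamma-a_j)=\gamma_iZ(\gamma),\qquad i\in[d].
\end{equation}
We call the vector $(Z(\beta-\gamma))_{\gamma\in S_{\le s}}$ the \emph{window
at} $\beta$. The next lemma shows that it determines the window one step
higher. There are no exceptional $\beta\in S$, even on the boundary of the cone
or outside $\N A$.

\begin{lemma}\label{lemm:step}
Let $y$ be regular, let $\beta\in S$, and let $a$ be a column of $A$. The linear
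system for $\varphi:S_{\le s+1}\to\Q$ given by
\begin{align}
  \sum_{j\in[m]}a_{ij}y_j\varphi(\gamma+a_j)
   &=(\beta+a-\gamma)_i\,\varphi(\gamma),
   &&\gamma\in S_{\le s},\ i\in[d],\label{sys1}\\
  \varphi(\gamma+a)&=Z(\beta-\gamma),&&\gamma\in S_{\le s},\label{sys2}
\end{align}
has the unique solution $\varphi(\gamma)=Z(\beta+a-\gamma)$.
\end{lemma}

\begin{proof}
The stated function is a solution by \eqref{euler}. Let $\varphi$ be the
difference of two solutions, regarded as a linear functional on $R_{\le s+1}$.
We show that $\varphi=0$.

(extension) Define linear operators on $R$ by
\[
  D_it^\gamma=F_it^\gamma+(\gamma-\beta-a)_i\,t^\gamma .
\]
They commute, because $\sum_ja_{ij}a_{lj}y_jt^{a_j}$ is symmetric in $i$ and
$l$. Equation \eqref{sys1} says that $\varphi$ vanishes on
$\sum_iD_iR_{\le s}$. We claim that
\begin{equation}\label{strict}
  R_{\le s+1}\cap\sum_iD_iR=\sum_iD_iR_{\le s}.
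\end{equation}
Let $g=\sum_iD_ig_i\in R_{\le s+1}$ with $g_i\in R_{\le k}$ and $k>s$, and let
$\bar g_i$ be the component of $g_i$ of degree $k$. Comparing components of
degree $k+1$ gives $\sum_iF_i\bar g_i=0$. The Koszul complex of a regular
sequence is exact, so $\bar g_i=\sum_lF_lc_{il}$ with
$c_{il}=-c_{li}\in R_{k-1}$. Replace $g_i$ by $g_i-\sum_lD_lc_{il}$. This does
not change $g$, and it lowers $k$ by one. Induction proves \eqref{strict}.
Therefore $\varphi$ extends to a functional on $R$ that vanishes on
$\sum_iD_iR$. In other words, \eqref{sys1} now holds for all $\gamma\in S$.

(vanishing on $a+S$) By \eqref{sys2}, the functional
$\varphi_a(g)=\varphi(t^ag)$ vanishes on $R_{\le s}$. Equation \eqref{sys1} at
$\gamma+a$ reads $\varphi_a(F_it^\gamma)=(\beta-\gamma)_i\varphi_a(t^\gamma)$.
By \eqref{surj} and induction on the degree, $\varphi_a=0$.

(vanishing on $S$) Let $\Psi$ be the set of primitive integral linear forms
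that are nonnegative on $\Cone(A)$ and define its facets. We use induction on
\[
  H(\gamma)=\sum_{\psi\in\Psi}\max\{0,\psi(a-\gamma)\},\qquad\gamma\in S.
\]
If $H(\gamma)=0$, then $\gamma-a\in\Cone(A)\cap\Z^d=S$, so $\varphi(\gamma)=0$.
Otherwise choose $\psi\in\Psi$ with $\psi(a-\gamma)>0$. A linear combination of
the equations \eqref{sys1} gives
\[
  \psi(\beta+a-\gamma)\,\varphi(\gamma)
  =\sum_{j:\,\psi(a_j)>0}\psi(a_j)y_j\,\varphi(\gamma+a_j).
\]
Every $j$ in the sum has $H(\gamma+a_j)<H(\gamma)$, so the right side is zero.
Since $\psi(\beta)\ge0$, the coefficient on the left is positive. Hence
$\varphi(\gamma)=0$.
\end{proof}

The weights of statistical interest are often not regular. For the $2\times2$
table with $x=1$, the $F_i$ span the same space as the logarithmic derivatives
of $(t_1+t_2)(t_3+t_4)$, which all vanish at $(1,-1,1,-1)$. We reach such
weights by interpolation.

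\begin{theorem}\label{theo:exact}
For every $A$, $b$ and $x\in\Q^m$, the number $Z_A(b;x)$ can be computed
deterministically in time $(W\ell n)^{O(1)}$. For $x>0$ and $b\in\N A$, the same
holds for the UMVUE, and Algorithm~\ref{algo:mano} runs exactly in expected
time $(W\ell n)^{O(1)}$.
\end{theorem}

\begin{proof}
Membership in $S$ is decided by linear programming. If $b\notin S$, the answer
is zero. If $\gamma\in S$ has degree greater than $s$, then \eqref{surj} for
$y^*$ shows that $\gamma-a_j\in S$ for some $j$. Descending from $b$, we thus
find a path $\beta_0,\beta_1,\ldots,b$ in $S$ with $\deg\beta_0\le s$, whose at
most $n$ increments are columns of $A$.

Let $y$ be regular. The values of $Z$ on $S_{\le s}$ follow from $Z(0)=1$ and
the consequence $(\deg\gamma)Z(\gamma)=\sum_jy_jZ(\gamma-a_j)$ of
\eqref{euler}. Since $Z$ vanishes outside $S$, this gives the window at
$\beta_0$. Lemma~\ref{lemm:step} carries the window along the path to $b$. Each
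step solves a system with at most $W$ unknowns and $(d+1)W$ equations. If $q$ is
a common denominator of $y$ and $\gamma\in S_k$, then $k!\,q^kZ(\gamma)$ is an
integer of absolute value at most $(q\|y\|_1)^k$. So all entries of all windows
have polynomial length, and each system is solved in polynomial time.

For general $x$, put $y(\tau)=x+\tau(y^*-x)$. Some maximal minor of
$\mathcal{M}(y(\tau))$ is nonzero at $\tau=1$, and it has degree at most $W$. So
at least $n+1$ of the values $\tau=1,\ldots,n+W+1$ give regular vectors. The
polynomial $Z_A(b;y(\tau))$ has degree at most $n$. We evaluate it at these
values and interpolate at $\tau=0$. The remaining assertions follow from
\eqref{kernel}.
\end{proof}

\subsection{The MLE}

A \emph{circuit} is a primitive integer vector of minimal nonempty support in
$\Ker A$. Every $d\times d$ minor of $A$ has absolute value at most $V$. By
Cramer's rule, the same bound holds for the entries of circuits. Every
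$\zeta\in\Ker A$ has a \emph{conformal decomposition}
$\zeta=\sum_i\alpha_iz^{(i)}$ with at most $m$ terms, in which $\alpha_i>0$, the
$z^{(i)}$ are circuits, and each nonzero $z^{(i)}_j$ has the sign of $\zeta_j$
\cite[Chapter~4]{Stu96}.

\begin{definition}
A \emph{fit} for $b$ is a pair $\lambda\in\Q^m_{>0}$, $\nu\in\Q^m_{\ge0}$ with
$A\nu=b$ and $\|\lambda-\nu\|_\infty\le1/(2m)$.
\end{definition}

Both vectors stand for the MLE of the expected counts. We keep two rational
approximations because one must preserve the distribution and the other the
sufficient statistics. The following lemma is proved in the Appendix.

\begin{lemma}\label{lemm:fit}
For $b\in S$ and $x\in\Q^m_{>0}$, one can compute in time $(V\ell)^{O(1)}$ a fit
for $b$ such that $\lambda^u=Kx^u$ for all $u\in\F(b)$. Here $K>0$ is a
constant, and $\log K$ can be computed to $N$ binary places in time
$(V\ell N)^{O(1)}$.
\end{lemma}

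Write $f_\lambda(u)=e^{-|\lambda|}\lambda^u/u!$ for the product Poisson mass
function, and likewise for subvectors and single coordinates. For the fit of
Lemma~\ref{lemm:fit}, the distribution \eqref{cond} is proportional to
$f_\lambda$. The Poisson probability of the fiber can be arbitrarily small, so
we cannot transfer tail bounds from the unconditional distribution. We argue
inside the fiber.

\begin{lemma}\label{lemm:tail}
Let $(\lambda,\nu)$ be any fit for $b\in\N A$, and let $U$ have distribution
proportional to $f_\lambda$ on $\F(b)$. Then $\F(b)$ contains a point
$u^\circ$ with $\|u^\circ-\nu\|_\infty\le mV$. Moreover, for $j\in[m]$ and
$\rho\ge4mV$,
\[
  \mathbf{P}(|U_j-\nu_j|\ge\rho)
  \le2(4mV)^m\exp\left\{-\frac{\rho^2}{16(\nu_j+\rho)}\right\}.
\]
\end{lemma}

\begin{proof}
For each $u\in\F(b)$ fix a conformal decomposition
$u-\nu=\sum_i\alpha_iz^{(i)}$, and put
\[
  u^\circ=u-\sum_i\lfloor\alpha_i\rfloor z^{(i)},\qquad
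  u^*=u-\sum_i\lfloor\alpha_i/2\rfloor z^{(i)}.
\]
Both points lie coordinatewise between $u$ and $\nu$, so they belong to the
fiber. The point $u^\circ$ proves the first assertion. Next,
$u^*-\nu=(u-\nu)/2+\zeta$, where $\|\zeta\|_\infty<mV$ and each nonzero
$\zeta_l$ has the sign of $u_l-\nu_l$. Given $u^*$, each $u_l$ is therefore
confined to an open interval of length $4mV$. So the map $u\mapsto u^*$ is at
most $(4mV)^m$ to one.

Consider the ratio $f_{\lambda_l}(u_l)/f_{\lambda_l}(u^*_l)$. If $u_l>u_l^*$,
it is the product of $\lambda_l/k$ over $u_l^*<k\le u_l$. All these factors are
at most one, since $k\ge\nu_l+1$. If $u_l<u_l^*$, it is the product of
$k/\lambda_l$ over $u_l<k\le u_l^*$. Here $1\le k\le\nu_l$, so only the last
factor can exceed one, and it is at most $(1-1/(2m))^{-1}$. The product of these
ratios over any set of coordinates is thus at most $2$.

Now suppose that $\rho_1:=|u_j-\nu_j|\ge\rho$. Then
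$\rho_1/2\le|u_j^*-\nu_j|\le3\rho_1/4$, so the ratio for $l=j$ has at least
$\rho_1/4$ factors. In each of them $|k-\lambda_j|\ge\rho_1/4$ and
$\max\{k,\lambda_j\}\le\nu_j+\rho_1$, and the factor equals
$1-|k-\lambda_j|/\max\{k,\lambda_j\}$. Hence
\[
  f_\lambda(u)\le2\exp\left\{-\frac{\rho_1^2}{16(\nu_j+\rho_1)}\right\}
  f_\lambda(u^*).
\]
The exponential decreases in $\rho_1$. Summing over such $u$ completes the
proof.
\end{proof}

\subsection{The reduced table}

Take the fit of Lemma~\ref{lemm:fit} and an integer
\begin{equation}\label{M}
  M\ge\max\{M_0,\ mV,\ m\log_2(n+1)\},
\end{equation}
where $M_0$ is a sufficiently large absolute constant. Constants implied by
$O(\cdot)$ are also absolute. Divide the cells into the \emph{small} cells
$I=\{j:\nu_j<M^{30}\}$ and the \emph{large} cells $J=[m]\setminus I$. The
\emph{reduced table} is obtained by capping the expected counts near $M^{40}$:
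\begin{equation}\label{reduce}
\begin{gathered}
  v_j=\max\{0,\lfloor\nu_j\rfloor-M^{40}\},\\
  b'=b-Av,\qquad\lambda'=\lambda-v,\qquad\nu'=\nu-v.
\end{gathered}
\end{equation}
Note that the weights change along with the sufficient statistics. The pair
$(\lambda',\nu')$ is a fit for $b'$, it has the same small cells, and $v_I=0$.
Also,
\begin{equation}\label{small}
  \deg b'\le m(M^{40}+1),\qquad b\in\N A\iff b'\in\N A.
\end{equation}
Indeed, adding $v$ maps $\F(b')$ into $\F(b)$, and the point $u^\circ$ of
Lemma~\ref{lemm:tail} satisfies $u^\circ\ge v$.

For the rest of this subsection let $b\in\N A$. Every object defined below from
$(b,\lambda,\nu)$ has a primed version, defined from $(b',\lambda',\nu')$ with
the same $M$. We will show that the small cells have almost the same
distribution in the two tables, and that the large cells are almost Gaussian
given the small ones.

Call $u\in\F(b)$ \emph{typical} if
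\begin{equation}\label{typ}
  |u_j-\nu_j|\le M^2\sqrt{\nu_j+1}
\end{equation}
for all $j$. By Lemma~\ref{lemm:tail}, in both tables
\begin{equation}\label{atyp}
  \mathbf{P}(U\text{ is not typical})\le2m(4M)^me^{-M^2/32}\le4^{-M}.
\end{equation}
Call $u_I\in\N^I$ \emph{admissible} if \eqref{typ} holds for $j\in I$ and
\[
  \Lambda(u_I):=\{u_J\in\Z^J:A_Ju_J=b-A_Iu_I\}
\]
is not empty. Since $\Lambda'(u_I)=\Lambda(u_I)-v_J$, the two tables have the
same admissible vectors.

The set $\Lambda(u_I)$ is a coset of the lattice $\Ker A_J\cap\Z^J$. We can
compute a basis $g_1,\ldots,g_r$ of this lattice with $\|g_i\|_\infty\le mV$ as
follows. Choose a maximal independent set of columns of $A_J$, and project the
lattice injectively onto the remaining coordinates. The fundamental circuits,
suitably signed, project to positive multiples of the unit vectors. Each vector
of the Hermite normal form basis is therefore a combination of these circuits
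with coefficients in $[0,1]$, which gives the bound.

Give $\R^J$ the inner product
$\langle y,z\rangle=\sum_{j\in J}y_jz_j/\nu_j$, with norm $\|\cdot\|$. Let
$g_1^*,\ldots,g_r^*$ be the Gram--Schmidt orthogonalization of the basis. Then
\[
  \delta_i:=\|g_i^*\|\le\|g_i\|\le M^{-13}.
\]
For admissible $u_I$ and $u_J\in\Lambda(u_I)$, put
\begin{align*}
  q(u_I)&=\min\{\|y\|^2:y\in\R^J,\ A_Jy=-A_I(u_I-\nu_I)\},\\
  \xi_i&=\langle u_J-\nu_J,g_i^*\rangle/\delta_i,\qquad i\in[r].
\end{align*}
Orthogonal decomposition gives
\begin{equation}\label{pyth}
  \|u_J-\nu_J\|^2=q(u_I)+\sum_{i\in[r]}\xi_i^2.
\end{equation}
Fix a point $u_J^0$ of the coset and write $u_J=u_J^0+\sum_ik_ig_i$. Then
$\xi_i=\delta_i(k_i-c_i)$, where the rational number $c_i$ depends on the
integer coordinates only through $k_{i+1},\ldots,k_r$.

Define a distribution $G(\cdot\mid u_I)$ on $\Lambda(u_I)$ by drawing
$k_r,\ldots,k_1$ in this order. The integer $k_i$ is drawn among those with
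$|\xi_i|\le M^3$, with probability proportional to
\begin{equation}\label{round}
  \Phi(\xi_i+\delta_i/2)-\Phi(\xi_i-\delta_i/2),
\end{equation}
where $\Phi$ is the standard normal distribution function. This distribution
does not depend on $u_J^0$. If $r=0$, it is a point mass. Finally, set
\begin{gather*}
  \mathcal{C}=\{(u_I,u_J):u_I\text{ is admissible},\ G(u_J\mid u_I)>0\},\\
  C=\prod_{j\in J}\frac1{\sqrt{2\pi\nu_j}}
    \prod_{i\in[r]}\frac{\sqrt{2\pi}}{\delta_i},\qquad
  w(u)=\frac{f_{\lambda_J}(u_J)}{C\,G(u_J\mid u_I)}\quad(u\in\mathcal{C}).
\end{gather*}

\begin{lemma}\label{lemm:compare}
The set $\mathcal{C}$ is contained in $\F(b)$ and contains all its typical
points, and likewise for $\mathcal{C}'$ and $\F(b')$. If $u\in\mathcal{C}$,
$u'\in\mathcal{C}'$ and $u_I=u'_I$, then
\[
  \left|\log\frac{w(u)}{w'(u')}\right|\le M^{-2}.
\]
\end{lemma}

\begin{proof}
(comparison of $q$ and $q'$) Let $u_I$ be admissible and let $y$ attain
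$q=q(u_I)$. Take a conformal decomposition $\sum_i\alpha_iz^{(i)}$ of
$(u_I-\nu_I,y)\in\Ker A$. No $z^{(i)}$ is supported in $J$, because subtracting
such a term would decrease $\|y\|$. So each has a nonzero integer entry in $I$,
and conformality gives
\[
  \sum_i\alpha_i\le\|u_I-\nu_I\|_1\le2mM^{17},\qquad
  \|y\|_\infty\le V\sum_i\alpha_i\le2M^{18}.
\]
The minimizations defining $q$ and $q'$ have the same constraints. For
$j\in J$ we have $0\le1/\nu_j'-1/\nu_j\le M^{-40}$ and $\nu_j'\ge M^{30}$.
Using $y$ as a competitor for $q'$, we obtain
\begin{equation}\label{qq}
  q\le q'\le q+4M^{-3},\qquad q'\le4M^7.
\end{equation}

(support) The following two steps apply equally to both tables. For
$u\in\mathcal{C}$, \eqref{pyth} and \eqref{qq} give
$\|u_J-\nu_J\|^2\le4M^7+mM^6\le M^8$. Hence $|u_j-\nu_j|\le M^{-11}\nu_j$ for
$j\in J$. In particular $u_J\ge0$, so $u\in\F(b)$. If $u$ is typical, then $u_I$
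is admissible and $\|u_J-\nu_J\|^2\le2mM^4\le M^6$. Thus $|\xi_i|\le M^3$ for all
$i$, and $u\in\mathcal{C}$.

(weights) Let $u\in\mathcal{C}$ and $\zeta_j=(u_j-\nu_j)/\sqrt{\nu_j}$. For
$j\in J$, Stirling's formula and $|\lambda_j-\nu_j|\le1/2$ give
\[
  \log f_{\lambda_j}(u_j)=-\frac12\log(2\pi\nu_j)-\frac{\zeta_j^2}{2}
  +O\left(\frac{1+|\zeta_j|^3}{\sqrt{\nu_j}}\right).
\]
Since $\sum_j|\zeta_j|^3\le M^{12}$, these errors add up to $O(M^{-3})$. The
quantity \eqref{round} equals
$\delta_i(2\pi)^{-1/2}\exp\{-\xi_i^2/2+O(M^{-10})\}$. Its sum over the allowed
$k_i$ is the normal probability of an interval containing $[1-M^3,M^3-1]$, which
is $1-O(e^{-M})$. Multiplying these estimates and using \eqref{pyth}, we find
\[
  \log w(u)=-q(u_I)/2+O(M^{-3}).
\]
Subtract the same formula for the reduced table and apply \eqref{qq}.
\end{proof}

\begin{theorem}\label{theo:approx}
Let $b\in\N A$ and $x\in\Q^m_{>0}$. Put $p=e^{-|\lambda|}Z_A(b;\lambda)$ and
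$p'=e^{-|\lambda'|}Z_A(b';\lambda')$. Then
\begin{equation}\label{pp}
  \left|\log\frac{p/C}{p'/C'}\right|\le\frac1M.
\end{equation}
Consequently, for $0<\epsilon<1$, one can compute $\log Z_A(b;x)$ with absolute
error $\epsilon$ deterministically in time $(W\ell/\epsilon)^{O(1)}$. The same
holds for the logarithm of each nonzero component of the UMVUE, and the zero
components can be identified.
\end{theorem}

\begin{proof}
By the definition of $w$,
\[
  \frac1C\sum_{u\in\mathcal{C}}f_\lambda(u)
  =\sum_{u_I\text{ admissible}}f_{\lambda_I}(u_I)
   \sum_{u_J}G(u_J\mid u_I)\,w(u).
\]
The reduced table satisfies the same identity, with the same range of $u_I$ and
the same $\lambda_I$. By Lemma~\ref{lemm:compare}, the two inner averages have
ratio between $e^{-1/M^2}$ and $e^{1/M^2}$. By \eqref{atyp}, the left side lies
between $(1-4^{-M})p/C$ and $p/C$, and likewise for the reduced table. This
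proves \eqref{pp}. Equivalently, $\log Z_A(b;x)$ is within $1/M$ of
\[
  \log Z_A(b';\lambda')+|v|+\log(C/C')-\log K.
\]
Take the least $M\ge2/\epsilon$ satisfying \eqref{M}. By \eqref{small} and
Theorem~\ref{theo:exact}, we can compute $Z_A(b';\lambda')$ in the stated time,
and the other terms are explicit. The same computation decides membership in
$\N A$, by \eqref{small}. The assertions on the UMVUE follow from
\eqref{kernel}.
\end{proof}

\subsection{The exact algorithm}

We take the small cells from a sample of the reduced table, redraw the large
cells, and correct by rejection. Tables outside $\mathcal{C}$ are produced by a
separate step, which is expensive but rarely executed. Put
$\kappa=C'/(2Cp')$.

\begin{algorithm}\label{algo:main}~
\begin{itemize}
\item[] Input: $A$, $b$ and $x\in\Q^m_{>0}$.
\item[] Output: A table with the distribution \eqref{cond}, or the answer that
the fiber is empty.
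\item[] Step 1: If $b\notin S$, answer that the fiber is empty. Otherwise
compute the fit of Lemma~\ref{lemm:fit}, the least $M$ satisfying \eqref{M}, and
the reduced table \eqref{reduce}. If $Z_A(b';\lambda')=0$, answer that the fiber
is empty.
\item[] Step 2: With probability $2^{-M}$, go to Step~6.
\item[] Step 3: Draw $u'$ by Algorithm~\ref{algo:mano} with input
$(A,\lambda',b')$. If $u'\notin\mathcal{C}'$, go to Step~2.
\item[] Step 4: Put $u_I=u'_I$ and draw $u_J$ from $G(\cdot\mid u_I)$.
\item[] Step 5: Return $u$ with probability $w(u)/(2w'(u'))$. Otherwise go to
Step~2.
\item[] Step 6: List $\F(b)\setminus\mathcal{C}$. Return one of its elements,
choosing $u$ with probability $(2^M-1)\kappa f_\lambda(u)$. With the remaining
probability, go to Step~2.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{theo:main}
For every input, Algorithm~\ref{algo:main} decides whether $\F(b)$ is empty. If
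it is not, the algorithm returns a table with exactly the distribution
\eqref{cond}, and the expected number of executions of Step~2 is at most three.
The algorithm can be implemented with fair random bits in an expected number of
$(W\ell)^{O(1)}$ bit operations.
\end{theorem}

\begin{proof}
(exactness) Step~1 is correct by \eqref{small}. The probability in Step~5 is
less than one by Lemma~\ref{lemm:compare}. By \eqref{atyp} and \eqref{pp}, the
probabilities in Step~6 add up to at most $2^M\kappa p\,4^{-M}<1$.

A \emph{round} begins at each execution of Step~2. Fix $u\in\mathcal{C}$. For
$u'\in\mathcal{C}'$ with $u_I'=u_I$, we have
\[
  \frac{f_{\lambda'}(u')}{w'(u')}=C'f_{\lambda_I}(u_I)\,G'(u'_J\mid u_I),
  \qquad G(u_J\mid u_I)\,w(u)=\frac{f_{\lambda_J}(u_J)}{C}.
\]
Since $G'(\cdot\mid u_I)$ has total mass one, a round returns $u$ with
probability
\[
  (1-2^{-M})\sum_{\substack{u'\in\mathcal{C}'\\u_I'=u_I}}
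  \frac{f_{\lambda'}(u')}{p'}\,G(u_J\mid u_I)\,\frac{w(u)}{2w'(u')}
  =(1-2^{-M})\kappa f_\lambda(u).
\]
For $u\in\F(b)\setminus\mathcal{C}$, the probability is
$2^{-M}(2^M-1)\kappa f_\lambda(u)$, which is the same expression. The output
distribution is therefore proportional to $f_\lambda$ on the whole fiber, so it
is \eqref{cond}. By \eqref{pp}, a round succeeds with probability
$(1-2^{-M})\kappa p\ge1/3$.

(cost) Here ``polynomial'' means $(W\ell)^{O(1)}$. The number $M$ is polynomial.
By \eqref{small} and Theorem~\ref{theo:exact}, so are the cost of Step~1 and the
expected cost of the call to Algorithm~\ref{algo:mano}. The numbers
$\delta_i^2$, $\xi_i^2$ and $c_i$ are rationals of polynomial length. Hence
membership of a point of the fiber in $\mathcal{C}$ or $\mathcal{C}'$ is decided
by rational comparisons. In Step~4 we may take $u_J^0=u_J'+v_J$.

Each random choice in Steps 4--6 amounts to locating a uniform random number in
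$[0,1]$ among $L$ thresholds, where $\log L$ is polynomial. We reveal its bits as
needed, and double the working precision until the location is certain. The
probability that more than $\log_2L+k$ binary places are needed is $O(2^{-k})$.
The choice is therefore exact, and it remains to bound the cost of evaluating
the thresholds to $N$ places.

The logarithm of a Poisson probability can be evaluated in time polynomial in
$N$ and the lengths of its arguments, by Stirling's series. The function $\Phi$
on $[-M^3-1,M^3+1]$ can be evaluated in time $(MN)^{O(1)}$, by its power series;
see \cite[Chapter~4]{BZ10}. The quantities \eqref{round} have logarithms of
polynomial magnitude, so they can also be evaluated to relative precision. This
covers Step~5. Partial sums of \eqref{round} telescope, so in Step~4 each $k_i$
is found by bisection with polynomially many evaluations. In Step~6 there are at
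most $(n+1)^m\le2^M$ candidates, and one pass gives all the partial sums. Its
expected cost is $2^M$ times a polynomial, and it is entered with probability
$2^{-M}$. Thus a round has polynomial expected cost, and Wald's identity
completes the proof.
\end{proof}

\section{Examples and optimality}\label{sect:exam}

\subsection{The window size of standard models}

In this section $A$ is given in its original coordinates.

\begin{proposition}\label{prop:W}
If $A$ has $d$ rows and its columns have $1$-norm at most $\Delta$, then
$W\le4^dV\le(44\Delta)^d$.
\end{proposition}

\begin{proof}
The rank is at most $d$, and $s$ is less than the rank. Hence
$W\le\binom{2d}{d}V\le4^dV$. By \eqref{ehr}, $V\le|S_s|$. Every element of $S_s$
is an integer vector of $1$-norm at most $\Delta d$. There are at most
$2^d\binom{\Delta d+d}{d}\le(2e(\Delta+1))^d\le(11\Delta)^d$ such vectors.
\end{proof}

\begin{example}[Hierarchical models]
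A hierarchical model with $k$ generators has $\Delta=k$, and $d$ is the total
number of entries in the fixed marginal tables. Exact sampling costs
$(2k)^{O(d)}\ell^{O(1)}$, whether or not the model is graphical or decomposable.
For the no-three-way interaction model, which was sampled only approximately in
\cite{Man25}, the cost is $2^{O(d)}\ell^{O(1)}$.
\end{example}

\begin{example}[Two-way contingency tables with arbitrary odds ratios]
For $r_1\times r_2$ tables with $2\le r_1\le r_2$, the polytope is a product of
two simplices, and $h_i=\binom{r_1-1}{i}\binom{r_2-1}{i}$. Thus
\[
  V=\binom{r_1+r_2-2}{r_1-1},\qquad
  \frac WV=\binom{2r_1+r_2-1}{r_1}\le\left(\frac{3er_2}{r_1}\right)^{r_1}.
\]
Since $V^2\ge\max\{2,r_2/r_1\}^{r_1}$, we have $W\le V^{11}$. The entire cost is
polynomial in the holonomic rank and $\ell$. Up to the factorials of the
margins, $Z_A(b;x)$ is the permanent of the $n\times n$ matrix obtained by
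repeating the rows and columns of $x$. Theorem~\ref{theo:exact} computes it in
time $2^{O(r_1+r_2)}(n\ell)^{O(1)}$.
\end{example}

\begin{example}[Logistic regression]
Consider $N$ groups with covariate vectors $z_1,\ldots,z_N\in\Z^k$, whose entries
are at most $B\ge1$ in absolute value. Conditioning on the group sizes and on the
sufficient statistics for the coefficients gives the columns $(e_i,0)$ and
$(e_i,z_i)$, where $e_i\in\Z^N$ are the unit vectors. By Ehrhart reciprocity
\cite{BR15}, $s$ is the rank minus the least degree of a lattice point in the
relative interior of the cone. That degree is at least $N$, so $s\le k$. It
follows that $V\le|S_s|\le N^k(2kB+1)^k$ and $W\le(2kNB)^{O(k)}$. For a fixed
number of covariates, exact conditional sampling takes time polynomial in $B$
and $\ell$, with the group sizes written in binary.
\end{example}

\subsection{A lower bound}

The randomized exponential time hypothesis, together with the sparsification
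lemma, rules out a bounded-error algorithm of running time $2^{o(N)}$ for 3-SAT
instances with $N$ variables and clauses in total.

\begin{proposition}\label{prop:lower}
Under this hypothesis, no algorithm with expected running time
$2^{o(d\log d)}(n\ell)^{O(1)}$ returns a point of $\F(b)$ with probability at
least $1/2$ for all zero-one configuration matrices $A$ and all $b\in\N A$.
\end{proposition}

\begin{proof}
Knop, Pilipczuk and Wrochna \cite[proof of Theorem~1]{KPW20} reduce such a 3-SAT
instance in polynomial time to the solvability of $A_0u=b_0$ in nonnegative
integers. Here $A_0$ is a zero-one matrix with $O(N/\log N)$ rows and $O(N)$
columns, and $b_0\ge0$ has entries $O(N)$. After zero columns are deleted, every
solution has $|u|\le|b_0|$. Append one zero column as a slack variable, and then
a row of ones with right-hand side $|b_0|$. This gives an equivalent problem for
a configuration matrix, with $d\log d=O(N)$ and $n,\ell\le N^{O(1)}$.

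Run the supposed algorithm for four times its time bound, and check the output.
If a solution exists, one is found with probability at least $1/4$. A constant
number of repetitions decides the instance in time $2^{o(N)}$.
\end{proof}

\section{Discussion}\label{sect:disc}

The proposal of \cite{Man25} was to let the MLE replace the UMVUE at every step,
at the price of a bias. In Algorithm~\ref{algo:main} the two estimators have
different tasks. The MLE is computed once and accounts for the bulk of the
counts. The UMVUE is used only on the reduced table, where it enforces
constraints such as the one in Example~\ref{exam:conic}. The result is exact for
every log-affine model, and for a fixed model it runs in time polynomial in the
length of the input.

Our results are complexity bounds, and we report no numerical experiments. The
exponents in \eqref{reduce} were chosen for short proofs. With these values the
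reduction removes no counts from tables of everyday size, and the relevant method
for such tables is that of Theorem~\ref{theo:exact}. Much smaller thresholds
would be needed to benefit from the reduction in practice.

Two questions remain. We do not know whether $W$ can be replaced by $V$ for
every $A$, as it can for two-way tables. Nor do we know whether the dependence
on $1/\epsilon$ in Theorem~\ref{theo:approx} can be made polylogarithmic.

\section*{Appendix}

We prove Lemma~\ref{lemm:fit}. Let $P=\{v\in\R^m_{\ge0}:Av=b\}$. By linear
programming, find the set $E$ of coordinates that do not vanish identically on
$P$. The MLE $\hat\mu$ is the minimizer of
\[
  \sum_{j\in[m]}\{v_j\log(v_j/x_j)-v_j\}
\]
over $P$. It is positive on $E$, since $v\log v$ has slope $-\infty$ at zero. By
the Lagrange conditions, $\log(\hat\mu_j/x_j)$ is a linear function of $a_j$ for
$j\in E$. The objective is strongly convex on $P$ with modulus $1/n$. The
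ellipsoid method \cite{GLS88}, applied in the affine hull of $P$, therefore gives
a rational $\nu\in P$ with $\|\nu-\hat\mu\|_\infty\le2^{-N}$ in time
$(\ell N)^{O(1)}$.

To turn this into relative precision, we bound $\hat\mu_j$ from below for
$j\in E$. By Cramer's rule, $P$ has a vertex $v$ with $v_j\ge1/V$. Suppose that
$\hat\mu_j<1/(2V)$. Then a conformal decomposition of $v-\hat\mu$ has a term
$\alpha z$ with $z_j>0$ and $\alpha\ge1/(2mV^2)$. The circuit $z$ is supported in
$E$, so $\hat\mu^z=x^z$. We have $\hat\mu_i\ge\alpha$ whenever $z_i<0$, and
$\hat\mu_i\le n$ for all $i$. Hence
\[
  \log\hat\mu_j\ge-mV\Bigl\{\max_i|\log x_i|+\log n+\log(2mV^2)\Bigr\}.
\]
In all cases, $|\log\hat\mu_j|\le(V\ell)^{O(1)}$ for $j\in E$.

Choose a maximal independent set $B_0\subset E$ of columns, and extend it to a
column basis $B$ of $A$. Put $\delta=|\det A_B|$ and $(c_{ij})=\delta A_B^{-1}A$.
The $c_{ij}$ are integers of absolute value at most $V$, and
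\[
  \hat\mu_j=x_j\prod_{i\in B_0}(\hat\mu_i/x_i)^{c_{ij}/\delta},\qquad j\in E.
\]
With $N=(V\ell)^{O(1)}$, we obtain $\|\nu-\hat\mu\|_\infty\le1/(4m)$ and positive
rationals $t_i$ of polynomial length such that
\[
  \bigl|\log t_i-\delta^{-1}\log(\hat\mu_i/x_i)\bigr|\le\frac1{8m^2Vn},
  \qquad i\in B_0.
\]
Put $\lambda_j=x_j\prod_{i\in B_0}t_i^{c_{ij}}$ for $j\in E$, and
$\lambda_j=1/(2m)$ otherwise. For $j\in E$ we have
$|\log(\lambda_j/\hat\mu_j)|\le1/(8mn)$, so $|\lambda_j-\hat\mu_j|\le1/(4m)$.
Thus $(\lambda,\nu)$ is a fit. Every $u\in\F(b)$ is supported in $E$, so
$\lambda^u=Kx^u$ with
\[
  \log K=\sum_{i\in B_0}(\delta A_B^{-1}b)_i\log t_i .
\]
This sum can be evaluated within the stated time.\qed

\begin{thebibliography}{99}
\small

\bibitem{AS89} A.~Adolphson and S.~Sperber. Exponential sums and Newton
polyhedra: cohomology and estimates. \emph{Ann. of Math.} 130 (1989), 367--406.

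\bibitem{BR15} M.~Beck and S.~Robins. \emph{Computing the Continuous
Discretely}, 2nd ed. Springer, 2015.

\bibitem{BH13} L.~A. Borisov and R.~P. Horja. On the better behaved version of
the GKZ hypergeometric system. \emph{Math. Ann.} 357 (2013), 585--603.

\bibitem{BLPRS13} Z.~Brakerski, A.~Langlois, C.~Peikert, O.~Regev and
D.~Stehl\'e. Classical hardness of learning with errors. \emph{Proc. STOC}, 2013.

\bibitem{BZ10} R.~P. Brent and P.~Zimmermann. \emph{Modern Computer
Arithmetic}. Cambridge University Press, 2010.

\bibitem{CDS06} Y.~Chen, I.~H. Dinwoodie and S.~Sullivant. Sequential importance
sampling for multiway tables. \emph{Ann. Statist.} 34 (2006), 523--545.

\bibitem{CGST86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming. \emph{Math. Programming} 34
(1986), 251--264.

\bibitem{CHK19} E.~Costa, D.~Harvey and K.~S. Kedlaya. Zeta functions of
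nondegenerate hypersurfaces in toric varieties via controlled reduction in
$p$-adic cohomology. \emph{Proc. ANTS XIII}, 2019.

\bibitem{DDHSW26} D.~Dadush, A.~D\"urr, T.~Hamm, J.~Schmidt and
K.~W\k{e}grzycki. A simple algorithm for counting solutions to integer programs.
arXiv:2610.19200, 2026.

\bibitem{DS98} P.~Diaconis and B.~Sturmfels. Algebraic algorithms for sampling
from conditional distributions. \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{EW20} F.~Eisenbrand and R.~Weismantel. Proximity results and faster
algorithms for integer programming using the Steinitz lemma. \emph{ACM Trans.
Algorithms} 16 (2020), Article 5.

\bibitem{GLMP24} A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik. Perfect
sampling from rapid mixing. Preprint, 2024.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Hab74} S.~J. Haberman. \emph{The Analysis of Frequency Data}.
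University of Chicago Press, 1974.

\bibitem{Har15} D.~Harvey. Computing zeta functions of arithmetic schemes.
\emph{Proc. London Math. Soc.} 111 (2015), 1379--1401.

\bibitem{Hoc72} M.~Hochster. Rings of invariants of tori, Cohen--Macaulay rings
generated by monomials, and polytopes. \emph{Ann. of Math.} 96 (1972), 318--337.

\bibitem{JSV04} M.~Jerrum, A.~Sinclair and E.~Vigoda. A polynomial-time
approximation algorithm for the permanent of a matrix with nonnegative entries.
\emph{J. ACM} 51 (2004), 671--697.

\bibitem{Kle00} P.~Klein. Finding the closest lattice vector when it's unusually
close. \emph{Proc. SODA}, 2000.

\bibitem{KPW20} D.~Knop, M.~Pilipczuk and M.~Wrochna. Tight complexity lower
bounds for integer linear programming with few constraints. arXiv:1811.01296.

\bibitem{Man17} S.~Mano. Partition structure and the $A$-hypergeometric
distribution associated with the rational normal curve. \emph{Electron. J.
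Stat.} 11 (2017), 4452--4487.

\bibitem{Man25} S.~Mano. Direct sampling from conditional distributions by
sequential maximum likelihood estimations. arXiv:2502.00812, 2025.

\bibitem{MT21} S.~Mano and N.~Takayama. Algorithm for direct sampling from
conditional distributions of toric models. arXiv:2110.14992, 2021.

\bibitem{OT15} K.~Ohara and N.~Takayama. Pfaffian systems of $A$-hypergeometric
systems II: holonomic gradient method. arXiv:1505.02947, 2015.

\bibitem{OAI26} OpenAI. Exact uniform sampling of contingency tables with
arbitrary margins. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Sai01} M.~Saito. Isomorphism classes of $A$-hypergeometric systems.
\emph{Compositio Math.} 128 (2001), 323--338.

\bibitem{Stu96} B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}.
American Mathematical Society, 1996.

\bibitem{TKT18} N.~Takayama, S.~Kuriki and A.~Takemura. $A$-hypergeometric
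distributions and Newton polytopes. arXiv:1510.02269.

\end{thebibliography}

\end{document}
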